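\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{enumitem}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\vt}{\tilde{\bm v}}
\newcommand{\tn}[1]{\left\|#1\right\|_{\mathrm{tot}}}

\title{\LARGE\bf Learning to Use Predictions in Voltage Control Without Communication:\\ A Reciprocity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local load predictions can improve voltage control when the net load varies quickly. The best use of a prediction at one bus, however, depends on the network and on the loads and costs at all other buses. Prediction-based controllers are therefore usually tuned centrally with a network model.

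This paper shows that the inverters can learn the network-wide optimal tuning with no messages and no model. They share only a clock and a sequence of random signs. We assume a fixed stabilizing linear local feedback, no hard reactive power limits, and smooth bus-wise costs that are strongly convex in reactive power. Loads and predictions are arbitrary bounded sequences fixed in advance. On a linearized grid with $n$ buses and $d$ prediction signals per bus, the expected cost over $T$ steps exceeds that of the best bounded coefficients, tuned jointly in hindsight, by $O(n\sqrt{dT}\log^{7/2}T)$. For $d\le n$ and $T$ at least a constant times $d^3$, even a centralized controller that must learn the network loses $\Omega(n\sqrt{dT})$ in the worst case over possibly meshed networks. If the grid departs from a linear reciprocal one by a small amount $\nu$, the loss grows by $O(n\nu^2T)$, and no communication-free controller avoids this term in the worst case.
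\end{abstract}

\section{Introduction}

Inverter-based resources can regulate feeder voltages much faster than mechanical devices. Since most feeders lack real-time communication, each inverter acts on its own measurements. The standard local laws are well understood for constant or slowly drifting load. They converge to, or track, the minimizer of a surrogate cost that weights voltage deviations by the inverse reactance matrix~\cite{farivar,zhu,liu}. They do not in general minimize the cost chosen by the operator, and such limitations have been taken as evidence that communication is needed~\cite{bolognani}.

When the load changes as fast as the controller acts, feedback alone responds too late. Cui, Xie, Low, Wierman and Zhang~\cite{cui} add to each local law an adaptive linear combination of local prediction signals, and ask what performance can be guaranteed. Their analysis concerns stability. The cost is handled by centralized offline training with the network model, without an optimality guarantee. The obstacle is that the right coefficients at one bus depend on how its injections change the future costs of all other buses, through an unknown network and through the feedback of the other inverters.

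Online control offers cost guarantees under arbitrary disturbances, but with more information. For strongly convex costs, Simchowitz~\cite{simchowitz} obtains regret $\tilde O(\sqrt T)$ with a centralized learner that first identifies the system. Multi-agent results rely on an identified model with nested information~\cite{ye}, on messages between neighbors~\cite{chang}, or on each agent being able to evaluate the joint cost~\cite{ghai}. In general, removing communication can force linear regret~\cite{asghari}.

The closest work is that of Dong and Cui~\cite{dong}. They use the symmetry of the reactance matrix to recover, from local trajectories, the gradient of the inverse-reactance-weighted cost with respect to the feedback gains. Their identity is exact while the load is constant. Under varying load they bound the voltages and the gain increments, and they leave other costs, global optimality and nonlinear models open. We keep the gains fixed and address these issues for the prediction coefficients: \textit{can inverters that exchange no messages learn the network-wide optimal use of their predictions, and how much faster could a central operator learn it?}

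Our approach makes the grid carry the missing information. Each inverter adds its latest marginal costs to its injection and to its voltage reading, scaled by a small amplitude and a common random sign. By reciprocity, the response that it then measures is the sensitivity of the \emph{total} cost to its own past actions. The random sign separates this response from the load. The contributions are as follows, all under Assumption~\ref{asm} and with constants that depend only on the bound $B$ there.
\begin{enumerate}
\item We design a communication-free, model-free controller for grids within a small distance $\nu$ of a linear reciprocal one. Its trajectories are bounded for all predictions, and its expected cost is at most $(1+O(\nu^2))J^*+O(n\sqrt{dT}\log^{7/2}T)$ for $d\le T$. Here $J^*$ is the cost of the best bounded coefficients in hindsight (Theorems~\ref{thm:iss} and~\ref{thm:main}). No statistical model, slow variation or persistent excitation is assumed.
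\item For $\nu=0$, $d\le n$ and $T\ge T_0d^3$, every centralized controller has worst-case regret $\Omega(n\sqrt{dT})$ when the network is unknown and may be meshed (Theorem~\ref{thm:lower}(a)). Communication thus improves the worst-case learning rate by at most logarithmic factors.
\item In the same range with $n\ge2$, every communication-free controller has worst-case regret $\Omega(n\sqrt{dT}+n\nu^2T)$ (Theorem~\ref{thm:lower}(b)). For small $\nu$, the upper bound is therefore sharp in $n$, $d$, $T$ and $\nu$, up to logarithms.
\end{enumerate}

Several ingredients are known. That a reciprocal medium can compute its own adjoint is the basis of physical backpropagation~\cite{hermans,bosch}, where it is done in a separate experiment. Here it must be done during operation, under loads much larger than the probes. Correlation with random signs goes back to simultaneous perturbation methods~\cite{spall}. Our update is an online Newton step~\cite{hazan} with the projection of~\cite{luo}. Building its metric from regressors, and using curvature to absorb gradient errors quadratically, follow~\cite{simchowitz}. The first lower bound follows the strategy of~\cite{sf,ziemann}.

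Section~II formulates the control problem. Section~III defines the benchmark and derives the adjoint dynamics. Section~IV presents the controller and its guarantees. Section~V proves the lower bounds, and Section~VI concludes.

\section{Model and Problem Formulation}

\subsection{Notation}
Bold lower-case and upper-case letters are vectors and matrices, and the subscript $i$ refers to bus $i$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|\bm x\|_{\Pm}^2=\bm x^\top\Pm\bm x$. Matrix norms are the induced ones, except for the Frobenius norm $\|\cdot\|_F$. The constant $C$ depends only on the number $B$ in Assumption~\ref{asm} and may change from line to line.

\subsection{Model}
Let $\vt(t),\bm q(t)\in\mathbb R^n$ be the voltage deviations and reactive power injections at the $n$ controlled buses, for $t=1,\dots,T$. We assume
\begin{equation}\label{eq:grid}
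\vt(t)=\X\bm q(t)+\bm w_t(\bm q(t)),\qquad \X=\X^\top,
\end{equation}
where $\bm w_t$ is Lipschitz with constant $\nu$. The symmetry of $\X$ is called \emph{reciprocity}. The LinDistFlow model of~\cite{cui} is the case $\nu=0$, with $\bm w_t\equiv\mathbf R\bm p(t)$ the voltage caused by the net active power. A nonlinear or nonreciprocal power flow map fits~\eqref{eq:grid} if its Jacobian in $\bm q$ stays within $\nu$ of a fixed symmetric matrix.

Each bus has a base controller with an additional input $u_i(t)$:
\begin{equation}\label{eq:base}
q_i(t+1)=\lambda_iq_i(t)-k_i\tilde v_i(t)-u_i(t).
\end{equation}
The incremental law of~\cite{cui} has $\lambda_i=1$. Droop control with a first-order lag has $0\le\lambda_i<1$, and pure feedforward has $\lambda_i=k_i=0$. Let $\La=\operatorname{diag}(\lambda_i)$ and $\K=\operatorname{diag}(k_i)$. The closed-loop transition matrix is $\F=\La-\K\X$.

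\subsection{Optimal voltage control}
Starting from a given $\bm q(1)$, the goal is to minimize the network-wide cost
\begin{equation}\label{eq:cost}
J=\sum_{t=1}^T\sum_{i=1}^nc_{i,t}\big(\tilde v_i(t),q_i(t)\big).
\end{equation}
The function $c_{i,t}$ is known only to bus $i$, and only after $q_i(t)$ is applied. Examples are $v^2+\gamma q^2$ with $\gamma>0$, and the same cost with $v^2$ replaced by the squared violation of a voltage band. Weights and set points may vary with $i$ and $t$.

\section{Prediction Models}

This section defines the benchmark and identifies the quantity that a bus needs in order to approach it.

\subsection{Local predictions and regret}
As in~\cite{cui}, bus $i$ receives at time $t$ a vector $\bm\phi_i(t)\in\mathbb R^d$ of basis functions, such as load forecasts, past local loads or time-of-day indicators. We assume no relation between these signals and the load.

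\begin{asm}\label{asm}
The network, loads, costs and predictions are fixed before operation starts. For a known $B\ge2$ and $\rho=1-1/B$, the following hold for all $i,t$ and for $p\in\{2,\infty\}$.
\begin{enumerate}[label=(\alph*)]
\item $\|\X\|_\infty\le B$, $\|\bm w_t(\bm0)\|_\infty\le B$, and $\|\bm w_t(\bm q)-\bm w_t(\bm q')\|_p\le\nu\|\bm q-\bm q'\|_p$ for all $\bm q,\bm q'$.
\item $|\lambda_i|\le1$, $|k_i|\le B$, $\|\bm q(1)\|_\infty\le B$, and $\|\F^j\|_p\le B\rho^j$ for all $j\ge0$.
\item $c_{i,t}$ is nonnegative with a $B$-Lipschitz gradient, $c_{i,t}(0,0)\le B$, and $c_{i,t}(v,q)-q^2/(2B)$ is convex.
\item $\|\bm\phi_i(t)\|_\infty\le B$.
\end{enumerate}
\end{asm}

The bound on $\F^j$ holds for some $B$ whenever the base controller is stabilizing, for example when $\La=\I$ and $0\prec\K\prec2\X^{-1}$. Note that $B$ bounds the settling time of the base loop, which can be large on a long feeder. We will use $\|\X\|\le\|\X\|_\infty$, which follows from symmetry, and $\|\nabla c_{i,t}\|^2\le2Bc_{i,t}$, which follows from (c).

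Fix a bound $\bar u\in(0,B]$ on the prediction input. Let $J(\bm a)$ be the cost of~\eqref{eq:grid}--\eqref{eq:base} when $u_i(t)=\bm\phi_i(t)^\top\bm a_i$. The benchmark is
\[
J^*=\min_{\bm a\in\mathcal A}J(\bm a),\qquad
\mathcal A=\big\{\bm a\in\mathbb R^{nd}:\ \|\bm a\|_\infty\le B,\ |\bm\phi_i(t)^\top\bm a_i|\le\bar u\ \text{for all }i,t\big\}.
\]
It is the cost achieved by an operator who tunes all buses jointly, knowing the network and the entire future. The \emph{regret} of a controller is $\E J-J^*$, where the expectation is over its own randomness.

A \emph{communication-free} controller chooses $q_i(t)$ from $\{\tilde v_i(s),q_i(s),\bm\phi_i(s),c_{i,s}\}_{s<t}$, the parameters $\lambda_i,k_i,B,\bar u,T$, and random numbers that may be common to all buses. A \emph{centralized} controller chooses $\bm q(t)$ from this information at all buses. Neither is given $\X$ or $\bm w_t$. Load measurements, where they exist, enter through $\bm\phi_i$.

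\subsection{Adjoint voltage dynamics}
Let $(g_i^v(t),g_i^q(t))=\nabla c_{i,t}(\tilde v_i(t),q_i(t))$ be the local marginal costs, and let $\bm g=(\bm g^v,\bm g^q)$, with $\bm g(0)=\bm0$. Define
\begin{equation}\label{eq:adjoint}
\bm h(t)=\X\bm g^v(t)+\bm g^q(t),\qquad
\bm\psi(t)=\sum_{j=0}^{T-t-1}(\F^\top)^j\bm h(t+j+1).
\end{equation}
For $\nu=0$, the gradient of $J$ with respect to $\bm u(t)$ is $-\bm\psi(t)$. Bus $i$ therefore needs $\psi_i(t)$, which involves the whole network and the later marginal costs of every bus. Reciprocity gives
\begin{equation}\label{eq:recip}
\F^\top=\La-\X\K .
\end{equation}
The right side describes the same feedback loop as $\F$, observed before the gains instead of after them. The physical loop can thus be made to generate the terms of~\eqref{eq:adjoint}.

\section{Modular Design of Communication-Free Adaptive Controllers}

We first give the control law. We then prove stability, compute the response to the probes, and bound the regret.

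\subsection{Adaptive control law}
Let $\sigma(1),\dots,\sigma(T)$ be independent uniform signs, stored in every inverter in advance. With $z_i(1)=q_i(1)$, bus $i$ runs
\begin{subequations}\label{eq:ctrl}
\begin{align}
q_i(t)&=z_i(t)+\epsilon\sigma(t)g_i^v(t-1),\label{eq:ctrl-q}\\
y_i(t)&=\tilde v_i(t)+\epsilon\sigma(t)g_i^q(t-1),\label{eq:ctrl-y}\\
z_i(t+1)&=\lambda_iz_i(t)-k_iy_i(t)-u_i(t).\label{eq:ctrl-z}
\end{align}
\end{subequations}
For $\epsilon=0$ this is the base controller. The bus estimates $\psi_i(t)$ by correlating its own readings with the signs:
\begin{equation}\label{eq:est}
r_i(\tau,j)=\sum_{l=0}^j\lambda_i^{j-l}y_i(\tau+l),\qquad
\hat\psi_i(t)=\frac1\epsilon\sum_{j=0}^{L-1}\sigma(t+j+2)\,r_i(t+j+2,j).
\end{equation}
This estimate is available at time $t+2L$. The input is $u_i(t)=\bm\phi_i(t)^\top\tilde{\bm a}_i(t)$, where $\tilde{\bm a}_i(0)=\bm0$ and
\begin{equation}\label{eq:adapt}
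\tilde{\bm a}_i(t)=\operatorname*{arg\,min}_{\bm\alpha:\ |\bm\phi_i(t)^\top\bm\alpha|\le\bar u}\Big\{\tfrac12\|\bm\alpha-\tilde{\bm a}_i(t-1)\|^2_{\Pm_i(t-1)}-\eta\,\hat\psi_i(t-D)\,\bm\phi_i(t-D)^\top\bm\alpha\Big\}.
\end{equation}
Here $\Pm_i(t)=\I+\sum_{s=1}^t\bm\phi_i(s)\bm\phi_i(s)^\top$, and the last term is omitted for $t\le D$. The parameters are
\begin{equation}\label{eq:param}
L=\lceil B\log T\rceil,\qquad D=3L,\qquad \eta=16B^5,\qquad \epsilon=\min\big\{\epsilon_0,(dL^7/T)^{1/4}\big\}.
\end{equation}
The constant $\epsilon_0\in(0,1]$ depends only on $B$. It is chosen small enough for the finitely many requirements in the proofs below.

Like the law of~\cite{cui}, the update moves the coefficients along a matrix multiple of $\bm\phi_i$, but it is driven by $\hat\psi_i$ in place of the local voltage. It takes $O(d^2+L)$ operations per step, and a bus needs neither an identifier nor the value of $n$. The delay $D$ ensures that
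\begin{equation}\label{eq:delay}
\bm u(t)\text{ depends only on the signs }\sigma(s)\text{ with }s\le t-L .
\end{equation}
With $\bm b(t)=\epsilon\sigma(t)\bm h(t-1)+\bm w_t(\bm q(t))$, the closed loop of~\eqref{eq:grid} and~\eqref{eq:ctrl} is
\begin{equation}\label{eq:loop}
\bm y(t)=\X\bm z(t)+\bm b(t),\qquad \bm z(t+1)=\F\bm z(t)-\K\bm b(t)-\bm u(t).
\end{equation}

\subsection{Input-to-state stability}
The first theorem holds for every realization of the signs, however poor the predictions are.

\begin{thm}\label{thm:iss}
Let Assumption~\ref{asm} hold and $0\le\epsilon,\nu\le\epsilon_0$. For any inputs with $\|\bm u(t)\|_\infty\le B$, all entries of $\bm q,\bm z,\vt,\bm y,\bm g,\bm h$ under~\eqref{eq:ctrl} are bounded by $C$. In particular $J\le CnT$. If $(\vt',\bm q')$ solves~\eqref{eq:grid}--\eqref{eq:base} with input $\bm u'$, then, with $\beta=\sqrt\rho$,
\[
\|\bm q(t)-\bm q'(t)\|_\infty+\|\vt(t)-\vt'(t)\|_\infty\le C\Big(\beta^t\|\bm q(1)-\bm q'(1)\|_\infty+\max_s\|\bm u(s)-\bm u'(s)\|_\infty+\epsilon\Big).
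\]
\end{thm}

Taking $\bm u'=\bm0$ shows that learning never moves a voltage by more than $C(\bar u+\epsilon)$ from its value under the base controller alone. The proof is given below. It uses, as do later proofs, the bound
\begin{equation}\label{eq:conv}
\textstyle\sum_{l=0}^j\rho^{j-l}\beta^l\le\beta^j/(1-\beta).
\end{equation}

\begin{proof}
Let $M=\max_{t\le T}\|\bm q(t)\|_\infty$. The entries of $\vt,\bm g,\bm h$ are at most $C(1+M)$, so $\|\bm b(t)\|_\infty\le C+C(\epsilon+\nu)M$. By~\eqref{eq:loop} and Assumption~\ref{asm}(b), a bound of the same form holds for $\bm z(t)$. Then~\eqref{eq:ctrl-q} gives $M\le C+C(\epsilon+\nu)M$. For small $\epsilon_0$ this yields $M\le C$ and the first claim.

Next, let $m(t)$ be the bracket in the statement. If it is zero the trajectories coincide. Otherwise put $S=\max_t\|\bm q(t)-\bm q'(t)\|_\infty/m(t)$. The difference $\bm z-\bm q'$ evolves with transition matrix $\F$ and an input of maximum norm at most $C(1+\nu S)m(t)$. By~\eqref{eq:conv} and~\eqref{eq:ctrl-q}, $S\le C+C\nu S$, so $S\le C$. The voltage bound follows from~\eqref{eq:grid}.
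\end{proof}

\subsection{Response to the probes}
For a function $Z$ of the signs, let $Z^{(\tau)}$ be its value when $\sigma(\tau)$ is reversed, and define
\[
\Delta_\tau Z=\frac{\sigma(\tau)}{2\epsilon}\big(Z-Z^{(\tau)}\big).
\]
Reversing a sign preserves the distribution. Hence, if $W$ does not depend on $\sigma(\tau)$,
\begin{equation}\label{eq:flip}
\E[\sigma(\tau)ZW]=\epsilon\,\E[(\Delta_\tau Z)W].
\end{equation}
The next lemma shows that the effect of one sign on the local filter in~\eqref{eq:est} is one term of the adjoint.

\begin{lem}\label{lem:echo}
Let Assumption~\ref{asm} hold with $\nu\le\epsilon_0$. For $1\le\tau\le T$, $0\le j\le\min(L-1,T-\tau)$, and every realization of the signs,
\begin{align}
\|\Delta_\tau\bm h(\tau+j)\|&\le C\beta^j\|\bm g(\tau-1)\|,\label{eq:echo1}\\
\big\|\Delta_\tau\bm r(\tau,j)-(\F^\top)^j\bm h(\tau-1)\big\|&\le C(\epsilon+\nu)\beta^j\|\bm g(\tau-1)\|.\label{eq:echo2}
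\end{align}
\end{lem}

\begin{proof}
Write $\bm q_j=\Delta_\tau\bm q(\tau+j)$, and similarly $\bm z_j,\bm y_j,\bm b_j,\bm g_j,\bm h_j$. Write $\bm r_j=\Delta_\tau\bm r(\tau,j)$. Quantities with index $-1$ are zero. Reversing $\sigma(\tau)$ changes neither $\bm z(\tau)$ nor $\bm g(\tau-1)$. By~\eqref{eq:delay}, it does not change $\bm u(\tau+j)$ for $j<L$. Therefore $\bm z_0=\bm0$, $\bm q_0=\bm g^v(\tau-1)$, and
\begin{equation}\label{eq:diff}
\bm z_{j+1}=\La\bm z_j-\K\bm y_j=\F\bm z_j-\K\bm b_j,\qquad
\bm q_j=\bm z_j+\epsilon\sigma(\tau+j)\bm g^v_{j-1}\ \ (j\ge1).
\end{equation}
The Lipschitz assumptions give $\|\bm g_j\|+\|\bm h_j\|\le C\|\bm q_j\|$. They also give
\[
\bm b_j=1_{\{j=0\}}\bm h(\tau-1)+\bm b_j',\qquad \|\bm b_j'\|\le\nu\|\bm q_j\|+C\epsilon\|\bm q_{j-1}\|.
\]
Let $S=\max_j\beta^{-j}\|\bm q_j\|$ over the stated range, so that $\|\bm b_j'\|\le C(\epsilon+\nu)S\beta^j$. Solving~\eqref{eq:diff} and using~\eqref{eq:conv} gives $S\le C\|\bm g(\tau-1)\|+C(\epsilon+\nu)S$. For small $\epsilon_0$ we get $S\le C\|\bm g(\tau-1)\|$, which proves~\eqref{eq:echo1}.

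By~\eqref{eq:est}, $\bm r_j=\La\bm r_{j-1}+\bm y_j$. The diagonal matrices $\La$ and $\K$ commute, so~\eqref{eq:diff} gives $\bm z_j=-\K\bm r_{j-1}$ by induction. Substituting $\bm y_j=\X\bm z_j+\bm b_j$ and using~\eqref{eq:recip},
\[
\bm r_j=(\La-\X\K)\bm r_{j-1}+\bm b_j=\F^\top\bm r_{j-1}+\bm b_j .
\]
Thus $\bm r_j-(\F^\top)^j\bm h(\tau-1)=\sum_{l=0}^j(\F^\top)^{j-l}\bm b_l'$, and~\eqref{eq:echo2} follows from~\eqref{eq:conv}.
\end{proof}

\subsection{Regret}
The main result compares the controller with the best joint tuning in hindsight.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm} hold with $\nu\le\epsilon_0$, and let $T\ge\max(2,d)$. The communication-free controller~\eqref{eq:ctrl}--\eqref{eq:param} satisfies
\[
\E J\le(1+C\nu^2)J^*+R_T,\qquad R_T:=Cn\sqrt{dT}\log^{7/2}T .
\]
In particular, its regret is at most $R_T+Cn\nu^2T$.
\end{thm}

The cost $J$ includes the effect of the probes, and the controller does not need to know $\nu$. Under LinDistFlow, the excess cost per bus and per step is $\tilde O(\sqrt{d/T})$, which for given $B$ does not depend on the number of buses. The proof uses the following deterministic property of~\eqref{eq:adapt}.

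\begin{lem}\label{lem:ons}
Under the hypotheses of Theorem~\ref{thm:main}, let $\bm a\in\mathcal A$ and $\delta u_i(t)=u_i(t)-\bm\phi_i(t)^\top\bm a_i$. Then
\[
-\sum_{t=1}^{T-D}\hat\psi_i(t)\,\delta u_i(t)\le\frac1{2\eta}\sum_{t=1}^{T-1}\delta u_i(t)^2+\frac{CdL^7}{\epsilon^2}.
\]
\end{lem}

\begin{proof}
Drop the index $i$. Put $\bm\gamma(s)=\hat\psi(s)\bm\phi(s)$, with $\bm\gamma(s)=\bm0$ for $s\le0$, and $m_t=\|\tilde{\bm a}(t)-\tilde{\bm a}(t-1)\|^2_{\Pm(t-1)}$. Since $\bm a$ is feasible in~\eqref{eq:adapt}, the optimality condition gives
\[
2\eta\,\bm\gamma(t-D)^\top(\bm a-\tilde{\bm a}(t))\le\|\bm a-\tilde{\bm a}(t-1)\|^2_{\Pm(t-1)}-\|\bm a-\tilde{\bm a}(t)\|^2_{\Pm(t-1)}-m_t .
\]
Also $\|\bm a-\tilde{\bm a}(t)\|^2_{\Pm(t)}=\|\bm a-\tilde{\bm a}(t)\|^2_{\Pm(t-1)}+\delta u(t)^2$. Summing over $t\le T$,
\begin{equation}\label{eq:tele}
\sum_{s=1}^{T-D}\bm\gamma(s)^\top(\bm a-\tilde{\bm a}(s+D))\le\frac1{2\eta}\Big(\|\bm a\|^2+\sum_{t=1}^{T-1}\delta u(t)^2-\sum_{t=1}^Tm_t\Big).
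\end{equation}
For $t>s$ we have $\Pm(t-1)\succeq\Pm(s)$, so Young's inequality gives
\[
\bm\gamma(s)^\top(\tilde{\bm a}(s+D)-\tilde{\bm a}(s))\le\frac{\eta D^2}2\|\bm\gamma(s)\|^2_{\Pm(s)^{-1}}+\frac1{2\eta D}\sum_{t=s+1}^{s+D}m_t .
\]
Sum this over $s$ and add it to~\eqref{eq:tele}. The left side becomes $-\sum_s\hat\psi(s)\delta u(s)$. Each $m_t$ occurs for at most $D$ values of $s$, so its total coefficient is nonpositive.

It remains to bound the other terms. We have $\|\bm a\|^2\le dB^2$, and $|\hat\psi(s)|\le CL^2/\epsilon$ by Theorem~\ref{thm:iss}. Finally,
\[
\sum_{s=1}^T\|\bm\phi(s)\|^2_{\Pm(s)^{-1}}=\sum_{s=1}^T\Big(1-\frac{\det\Pm(s-1)}{\det\Pm(s)}\Big)\le\log\det\Pm(T)\le d\log(1+B^2T)\le CdL .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $dL^7\ge\epsilon_0^4T$, the claim follows from $J\le CnT$. So assume $\epsilon^4=dL^7/T$. Let $(\vt^*,\bm q^*,\bm u^*)$ be the trajectory of an optimal $\bm a\in\mathcal A$. Put
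\[
\delta\bm q=\bm q-\bm q^*,\quad\delta\bm z=\bm z-\bm q^*,\quad\delta\bm u=\bm u-\bm u^*,\quad\delta\bm w(t)=\bm w_t(\bm q(t))-\bm w_t(\bm q^*(t)),
\]
\[
Q^2=\sum_{t=1}^T\|\delta\bm q(t)\|^2,\qquad U^2=\sum_{t=1}^{T-1}\|\delta\bm u(t)\|^2,\qquad G^2=\sum_{t=1}^T\|\bm g(t)\|^2 .
\]

\emph{Step 1: linearization along the actual trajectory.} Since $\vt-\vt^*=\X\delta\bm q+\delta\bm w$ and $\X$ is symmetric, Assumption~\ref{asm}(c) gives
\begin{equation}\label{eq:convex}
J-J^*\le\sum_t\big(\bm h(t)^\top\delta\bm q(t)+\bm g^v(t)^\top\delta\bm w(t)\big)-\frac{Q^2}{2B}.
\end{equation}
We have $\delta\bm q(t)=\delta\bm z(t)+\epsilon\sigma(t)\bm g^v(t-1)$ and $\delta\bm z(1)=\bm0$. By~\eqref{eq:loop},
\[
\delta\bm z(t+1)=\F\delta\bm z(t)-\big[\delta\bm u(t)+\K\delta\bm w(t)+\epsilon\sigma(t)\K\bm h(t-1)\big].
\]
Solving this recursion and using~\eqref{eq:adjoint},
\[
\sum_t\bm h(t)^\top\delta\bm z(t)=-\sum_t\bm\psi(t)^\top\big[\delta\bm u(t)+\K\delta\bm w(t)+\epsilon\sigma(t)\K\bm h(t-1)\big].
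\]
Since $\sum_j\|\F^j\|\le B^2$, we have $\sum_t\|\bm\psi(t)\|^2\le CG^2$. The terms containing $\delta\bm w$ thus total at most $C\nu GQ$, and
\begin{equation}\label{eq:step1}
J-J^*\le-\sum_t\bm\psi(t)^\top\delta\bm u(t)+\Pi+C\nu GQ-\frac{Q^2}{2B},\qquad
\Pi=\epsilon\sum_{t=1}^T\sum_{j=0}^{T-t}\sigma(t)\bm h(t+j)^\top\bm\mu(t,j),
\end{equation}
where $\bm\mu(t,0)=\bm g^v(t-1)$ and $\bm\mu(t,j)=-\F^{j-1}\K\bm h(t-1)$ for $j\ge1$.

\emph{Step 2: the cost of probing.} The vector $\bm\mu(t,j)$ does not depend on $\sigma(t)$, and its norm is at most $C\rho^j\sqrt n$. For $j<L$, \eqref{eq:flip} and~\eqref{eq:echo1} bound the expectation of the corresponding term of $\Pi$ by $C\epsilon^2\rho^jn$. For $j\ge L$ the term is at most $C\rho^jn$. As $\rho^L\le1/T$,
\begin{equation}\label{eq:step2}
\E\Pi\le Cn(\epsilon^2T+1).
\end{equation}

\emph{Step 3: replacing the adjoint by its estimate.} Let $t\le T-D$. The vector $\delta\bm u(t)$ does not depend on $\sigma(t+j+2)$. Apply~\eqref{eq:flip} and~\eqref{eq:echo2} with $\tau=t+j+2$ to each term of~\eqref{eq:est}. This gives
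\[
\E\big[\hat{\bm\psi}(t)^\top\delta\bm u(t)\big]=\E\Big[\Big(\sum_{j=0}^{L-1}(\F^\top)^j\bm h(t+j+1)+\bm e(t)\Big)^{\!\top}\delta\bm u(t)\Big],\qquad
\|\bm e(t)\|\le C(\epsilon+\nu)\sum_{j=0}^{L-1}\beta^j\|\bm g(t+j+1)\|.
\]
Hence $\sum_t\|\bm e(t)\|^2\le C(\epsilon+\nu)^2G^2$. The truncated adjoint differs from $\bm\psi(t)$ by at most $C\sqrt n/T$ in norm. Each of the at most $D$ remaining times contributes at most $Cn$ to $-\sum_t\bm\psi(t)^\top\delta\bm u(t)$. Summing Lemma~\ref{lem:ons} over the buses, we obtain
\begin{equation}\label{eq:step3}
-\E\sum_t\bm\psi(t)^\top\delta\bm u(t)\le\E\Big[\frac{U^2}{2\eta}+C(\epsilon+\nu)GU\Big]+\frac{CndL^7}{\epsilon^2}.
\end{equation}

\emph{Step 4: absorbing the errors.} By~\eqref{eq:ctrl-z} and~\eqref{eq:base}, for $t<T$,
\[
\delta\bm u(t)=\La\delta\bm z(t)-\delta\bm z(t+1)-\K(\bm y(t)-\vt^*(t)).
\]
Over the horizon, $\delta\bm z$ has Euclidean norm at most $Q+\epsilon G$, and $\bm y-\vt^*$ at most $(B+1)Q+\epsilon G$. Thus $U\le2B^2(Q+\epsilon G)$, and the choice of $\eta$ gives $U^2/(2\eta)\le(Q^2+\epsilon^2G^2)/(4B)$. Combining~\eqref{eq:step1}--\eqref{eq:step3} and using $G^2\le CnT$,
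\begin{align*}
\E J-J^*&\le\E\Big[C(\epsilon+\nu)G(Q+\epsilon G)-\frac{Q^2}{4B}\Big]+Cn\Big(\epsilon^2T+\frac{dL^7}{\epsilon^2}\Big)\\
&\le C\nu^2\,\E G^2+Cn\sqrt{dTL^7}.
\end{align*}
The second line follows by maximizing over $Q$. Since $G^2\le2BJ$, for small $\epsilon_0$ we can move the first term to the left side, which proves the first claim. The second follows from $J^*\le J(\bm0)\le CnT$.
\end{proof}

\begin{rmk}[Costs on voltage only]
Suppose instead that $c_{i,t}(v,q)-v^2/(2B)$ is convex and $\X\succeq\I/B$. For $\nu\le1/(2B)$ we have $\|\vt-\vt^*\|\ge\|\delta\bm q\|/(2B)$, so~\eqref{eq:convex} holds with $B$ replaced by $4B^3$. Strong convexity is used nowhere else, so Theorem~\ref{thm:main} holds after this replacement.
\end{rmk}

\subsection{Value of predictions}
Because the basis functions are arbitrary, Theorem~\ref{thm:main} also gives guarantees against other benchmarks.

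\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item For all predictions, $\E J\le(1+C\nu^2)J(\bm0)+R_T$, where $J(\bm0)$ is the cost of the base controller alone.
\item Let $\nu=0$. Let $J^\circ$ be the minimum of~\eqref{eq:cost} over all sequences $\bm q(2),\dots,\bm q(T)$, and let $\bm u^\circ$ be the input to~\eqref{eq:base} that attains it. Then
\[
\E J\le J^\circ+C\min_{\bm a\in\mathcal A}\sum_{t<T}\sum_i\big(\bm\phi_i(t)^\top\bm a_i-u_i^\circ(t)\big)^2+R_T .
\]
\item Let bus $i$ receive a forecast $\bm f_i(t)\in[0,1]^m$. Take as basis functions the indicators of a partition of $[0,1]^m$ into $N^m$ equal cubes, where $N=\lfloor T^{1/(m+2)}\rfloor$. Let $J^{\rm Lip}$ be the least cost of~\eqref{eq:base} over all rules $u_i(t)=\pi_i(\bm f_i(t))$ with $|\pi_i|\le\bar u$ that are $B$-Lipschitz in the maximum norm. Then
\[
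(\E J-J^{\rm Lip})/(nT)\le C\big(T^{-1/(m+2)}\log^{7/2}T+\nu^2\big).
\]
\end{enumerate}
\end{corollary}

Under LinDistFlow, useless predictions therefore cost nothing on average as $T$ grows. Predictions that span the optimal inputs with coefficients in $\mathcal A$ recover the clairvoyant centralized optimum.

\begin{proof}
Part (a) holds because $\bm0\in\mathcal A$. In (b), the map from $(\bm u(t))_{t<T}$ to $(\bm q(t))_{t\ge2}$ is an affine bijection with Lipschitz constant at most $B^2$. The cost is thus a coercive function of the inputs, with a $C$-Lipschitz gradient that vanishes at $\bm u^\circ$. This bounds $J(\bm a)-J^\circ$ by the stated quadratic term. In (c), let $\bm a_i$ list the values of $\pi_i$ at the centers of the cubes. The two inputs differ by at most $B/N$, so by Theorem~\ref{thm:iss} with $\epsilon=0$ the two costs differ by at most $CnT/N$. Apply Theorem~\ref{thm:main} with $d=N^m$.
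\end{proof}

\section{Fundamental Limits}

We now show that both terms of the regret bound are necessary. The controllers considered here need not have the form~\eqref{eq:base}, which only defines the benchmark.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,T_0>0$ with the following property. Let $B\ge8$, $\bar u=5$, $1\le d\le n$ and $T\ge T_0d^3$. Let $\La=\K=k\I$ for any $k\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Every centralized controller has regret at least $c_0n\sqrt{dT}$ on some instance of Assumption~\ref{asm} with $\nu=0$ and quadratic costs. In this instance $\X^{-1}$ is the reduced Laplacian of a network with positive line reactances. The network is radial if $d=1$ and meshed otherwise.
\item If $n\ge2$ and $0\le\nu\le1$, every communication-free controller has regret at least $c_0n(\sqrt{dT}+\nu^2T)$ on some instance of Assumption~\ref{asm}.
\end{enumerate}
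\end{thm}

The case $k=1$ is the incremental base controller of~\cite{cui}. In (a), the instances are almost indistinguishable along their optimal trajectories, so a controller must pay to explore the network. In (b), one bus affects another but cannot observe it, an obstruction similar to that in~\cite{asghari}. The proofs are given below.

\subsection{Centralized controllers}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We bound the regret averaged over a random instance, so it suffices to treat deterministic controllers. In this proof $\E$ is the average over the instance.

\emph{Step 1: the instance.} Split $n'=d\lfloor n/d\rfloor\ge n/2$ of the buses into groups of size $d$. Each remaining bus is decoupled, with $\X_{ii}=1$, no load, zero initial state and cost $v^2+q^2$. The benchmark pays nothing at these buses, and we discard them.

Let $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $f=0$ elsewhere. This is a continuously differentiable density with mean zero and Fisher information $\int f'^2/f=\pi^2$. Put $\theta=(dT)^{-1/4}$ and $\kappa=3d\theta\le3T_0^{-1/4}$, and take $T_0$ large enough that $\kappa\le1/5$.

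Let $\X=\I+\Th$, where $\Th$ is symmetric and block diagonal, with one block per group. Within the blocks, the entries on and above the diagonal are independent and distributed as $\theta(2+Y)$, where $Y$ has density $f$. Then $\|\Th\|\le\|\Th\|_\infty\le\kappa$, and the entries of $\Th^j$ are at most $3\theta\kappa^{j-1}$. By the Neumann series, the off-diagonal entries of $\X^{-1}$ within a group are at most $-\theta+3\theta\kappa/(1-\kappa)<0$. Its row sums are at least $1-\kappa/(1-\kappa)>0$. So $\X^{-1}$ is a reduced Laplacian as claimed.

Let $\mathbf H_{il}=\cos(2\pi il/d)+\sin(2\pi il/d)$, with indices modulo $d$. Then $\mathbf H\mathbf H^\top=d\I$ and $|\mathbf H_{il}|\le\sqrt2$. Let $\bm\chi(t)\in\mathbb R^{n'}$ equal column $t\bmod d$ of $\mathbf H$ in every group. Let $\bm\phi_i(t)$ be the indicator vector of $t\bmod d$. Set $\bm\zeta(1)=\bm0$, and draw all entries of $\bm\zeta(t+1)$ and $\bm\xi(t)$, for $t\ge1$, independently from $f$. With $\bm\omega(t)=\bm\zeta(t)+\bm\xi(t)$, define
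\begin{gather*}
\bm w_t\equiv(\I+\X)\bm\chi(t)+\bm\zeta(t+1)+k\Th\bm\zeta(t),\qquad \bm q(1)=-\bm\chi(1),\\
c_{i,t}(v,q)=(v+k\omega_i(t))^2+(q+k\omega_i(t))^2 .
\end{gather*}
Here $\F=-k\Th$, $\|\bm w_t\|_\infty\le5$ and $c_{i,t}(0,0)\le8$, so Assumption~\ref{asm} holds.

\emph{Step 2: regret as a squared distance.} Put $\bm x(t)=\bm q(t)+\bm\chi(t)+k\bm\zeta(t)$, so that $\bm x(1)=\bm0$. The cost at time $t$ is
\[
\|\X\bm x(t)+\bm\chi(t)+\bm\zeta(t+1)+k\bm\xi(t)\|^2+\|\bm x(t)-\bm\chi(t)+k\bm\xi(t)\|^2 .
\]
The pair $(\bm\zeta(t+1),\bm\xi(t))$ has mean zero and is independent of $(\Th,\bm x(t))$. Up to a term that does not depend on the controller, the expected cost is therefore
\[
\E\|\bm x(t)-\bm x^*(t)\|^2_{\I+\X^2},\qquad \bm x^*(t)=-(\I+\X^2)^{-1}\Th\bm\chi(t).
\]
Since $\I+\X^2=2\I+2\Th+\Th^2$, its inverse has norm at most $1$ in both norms, and $\|(\I+\X^2)^{-1}-\I/2\|\le\kappa$.

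Under~\eqref{eq:base}, substitution gives $\bm x(t+1)=-k\Th\bm x(t)-2k\bm\chi(t)+\bm\chi(t+1)-\bm u(t)$. Consider the input
\[
\bm u(t)=-k\Th\bm x^*(t)-2k\bm\chi(t)+\bm\chi(t+1)-\bm x^*(t+1).
\]
It is $d$-periodic, with entries bounded by $\sqrt2(3+\kappa+\kappa^2)\le5$. It thus comes from some $\bm a\in\mathcal A$ that depends only on $\Th$. It yields $\bm x(t)-\bm x^*(t)=-(-k\Th)^{t-1}\bm x^*(1)$, whose squared $(\I+\X^2)$-norms sum to at most $6\kappa^2n/(1-\kappa^2)\le n$. Write $\tn{\bm x}^2=\E\sum_{t=1}^T\|\bm x(t)\|^2$. The average regret of the controller is then at least $V-n$, where $V=\tn{\bm x-\bm x^*}^2$.

Let $Z=n'\sqrt{dT}$. We claim that $V\ge Z/200^2$, and we may assume $V\le Z$. Over one period, $\sum_t\|\Th\bm\chi(t)\|^2=d\|\Th\|_F^2\le9\theta^2d^2n'$. There are at most $2T/d$ periods, counting an incomplete one, so
\begin{equation}\label{eq:energy}
\tn{\bm x^*}^2\le\tn{\Th\bm\chi}^2\le18Z,\qquad\tn{\bm x}^2\le38Z .
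\end{equation}

\emph{Step 3: information about the network.} The controller's actions are causal functions of the data $(\vt(t),\bm\omega(t))_{t\le T}$. Given $\Th$, the data determine the noise recursively:
\begin{equation}\label{eq:noise}
\bm\zeta(t+1)=\vt(t)-\bm q(t)-2\bm\chi(t)-\Th\bm x(t),\qquad\bm\xi(t)=\bm\omega(t)-\bm\zeta(t).
\end{equation}
The joint density $p$ of $\Th$ and the data is the prior density times $\prod_{i,t}f(\zeta_i(t+1))f(\xi_i(t))$.

Fix $i,l$ in one group, and let $\partial$ be the derivative in the parameter $\Th_{il}=\Th_{li}$ at fixed data. Then $\partial\bm\zeta(t+1)=-(\partial\Th)\bm x(t)-k\Th\,\partial\bm\zeta(t)$ and $\partial\bm\xi(t)=-\partial\bm\zeta(t)$. With $A_i=\E\sum_tx_i(t)^2$, it follows that
\[
\E\sum_{t=1}^{T+1}\|\partial\bm\zeta(t)\|^2\le(1-\kappa)^{-2}(A_i+A_l)\le2(A_i+A_l).
\]
The score $\partial\log p$ is the prior score plus the values of $f'/f$ at the entries of $\bm\zeta(t+1)$ and $\bm\xi(t)$, weighted by $\partial\bm\zeta(t+1)$ and $\partial\bm\xi(t)$. These weights are determined by $\Th$ and the data before time $t$. The terms are therefore orthogonal, and
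\[
\E(\partial\log p)^2\le\pi^2(\theta^{-2}+4A_i+4A_l).
\]
The density $p$ is continuously differentiable in the parameter and vanishes at the ends of its range. For any square-integrable function $\hat\Th_{il}$ of the data, integration by parts gives $\E[(\hat\Th_{il}-\Th_{il})\,\partial\log p]=1$. The Cauchy--Schwarz inequality then yields the van Trees bound~\cite{gill}
\begin{equation}\label{eq:vantrees}
\E(\hat\Th_{il}-\Th_{il})^2\ge\frac1{\pi^2(\theta^{-2}+4A_i+4A_l)} .
\end{equation}
By~\eqref{eq:energy}, the average of $\theta^{-2}+4A_i+4A_l$ over the $n'd$ ordered pairs $(i,l)$ is at most $305\sqrt{dT}$.

\emph{Step 4: a good controller gives a good estimator.} Put $\hat{\bm x}(t)=\bm x(t)+k\Th\bm x(t-1)$, with $\bm x(0)=\bm0$. This is a function of the data alone, because $\hat{\bm x}(1)=\bm0$ and, by~\eqref{eq:noise},
\[
\hat{\bm x}(t)=\bm q(t)+\bm\chi(t)+k\big(\vt(t-1)-\bm q(t-1)-2\bm\chi(t-1)\big),\qquad t\ge2 .
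\]
For each complete period, let $\hat\Th$ be the block diagonal matrix with $\hat\Th\bm\chi(t)=-2\hat{\bm x}(t)$ at the $d$ times of the period. It exists and is unique because $\mathbf H$ is invertible. Over that period, $\sum_t\|\hat{\bm x}(t)+\Th\bm\chi(t)/2\|^2=\frac d4\|\hat\Th-\Th\|_F^2$. There are at least $T/(2d)$ complete periods. By~\eqref{eq:vantrees} and Jensen's inequality,
\[
\tn{\hat{\bm x}+\Th\bm\chi/2}^2\ge\frac T8\cdot\frac{n'd}{305\pi^2\sqrt{dT}}\ge\frac Z{156^2}.
\]
On the other hand, the triangle inequality and~\eqref{eq:energy} give
\[
\tn{\hat{\bm x}+\Th\bm\chi/2}\le\sqrt V+\kappa\tn{\Th\bm\chi}+\kappa\tn{\bm x}\le\sqrt V+11\kappa\sqrt Z .
\]
For large $T_0$ these two bounds prove the claim. Enlarging $T_0$ once more, the average regret is at least $V-n\ge10^{-5}n\sqrt{dT}\ge2n$. Some instance attains at least this average.
\end{proof}

\subsection{Nonreciprocal networks}
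\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Form $\lfloor n/2\rfloor$ pairs of buses, and discard a remaining bus as before. Take $\X=\I$, $\bm q(1)=\bm0$, costs $v^2+q^2$, and $\bm\phi_i(t)=(1,0,\dots,0)$. For a uniform random sign $s$, let each pair obey
\[
\tilde v_1=q_1,\qquad\tilde v_2=q_2+\nu q_1+s .
\]
Assumption~\ref{asm} holds with $\F=\bm0$. Minimizing over $q_2$ shows that the cost of a pair at each step is at least $2q_1^2+(\nu q_1+s)^2/2$. Nothing observed by the first bus depends on $s$, so $q_1(t)$ is independent of $s$. The expected cost of the pair is thus at least $1/2$ per step.

The point $q_1=-\nu s/(4+\nu^2)$, $q_2=-(\nu q_1+s)/2$ has cost $2/(4+\nu^2)\le1/2-\nu^2/10$. It is the equilibrium of~\eqref{eq:base} for a constant input with entries bounded by $2$. Under this input $\bm q(t+1)=-k\bm w_t(\bm q(t))-\bm u$, so the pair reaches the point at $t=3$, after a cost of at most $3$. For one value of $s$, the regret is therefore at least
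\[
\lfloor n/2\rfloor(\nu^2T/10-3)\ge n\nu^2T/30-2n .
\]
Let $W$ be the larger of the regrets on this instance and on the instance from part (a), which is also admissible here. Then $W\ge10^{-5}n\sqrt{dT}\ge2n$ and $2W\ge W+2n\ge n\nu^2T/30$. Both parts of the theorem hold with $c_0=10^{-5}/2$.
\end{proof}

\begin{rmk}[Scope of the comparison]
Theorems~\ref{thm:main} and~\ref{thm:lower} concern the worst-case cost of learning the best local rule. On a particular instance, communication can still help by allowing rules that use other buses' signals. If only radial feeders are admitted, the construction with $d=1$ gives $\Omega(n\sqrt T)$, and we do not prove that the factor $\sqrt d$ is necessary.
\end{rmk}

\section{Conclusion}
This paper shows that reciprocity can replace communication when inverters learn how to use local predictions. Under Assumption~\ref{asm} with fixed $B\ge8$, and with a shared clock and random signs, the minimax regret of communication-free control is $n\sqrt{dT}+n\nu^2T$ up to constant and logarithmic factors. This holds for small $\nu$, $n\ge\max(2,d)$ and $T\ge T_0d^3$. Centralized controllers also incur the first term, and the second vanishes on a linear reciprocal grid. The constants are conservative, and the controller has not been tested numerically. Hard reactive power limits, nonsmooth costs, and joint learning of the feedback gains remain open.

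\end{document}
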